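\documentclass[12pt,journal,final,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\defeq}{\triangleq}
\newcommand{\argmin}{\mathop{\mathrm{arg~min}}\limits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\toH}{\stackrel{d_H}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for\\ Adaptive Alternating Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
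\maketitle

\begin{abstract}
    Adaptive alternating minimization optimizes a function of two
    variables, one variable at a time, while the two constraint sets
    drift toward limiting sets. Niesen, Shah, and Wornell proved that,
    under the three and four point properties, the lim inf of the cost
    is the optimal value of the limiting problem, and that the cost
    converges if the drift satisfies a summability condition.

    We give a short proof of their theorem that examines a single,
    extremally chosen limit point of the iterates. It uses no error
    estimates and no telescoping sums. It also proves more: the cost
    converges, and every limit point is optimal, without the
    summability condition. As an application, we obtain almost sure
    convergence for the adaptive decomposition of mixtures.
\end{abstract}

\section{Introduction}

\subsection{Background}

Alternating minimization searches for the minimum of a cost $D(P,Q)$
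over a product $\cP\times\cQ$ by optimizing over $P$ and over $Q$ in
turn. Csisz\'ar and Tusn\'ady~\cite{ct} showed that two inequalities,
the three point and four point properties, force the resulting costs to
converge to the minimum.

In many problems the sets $\cP$ and $\cQ$ are known only through
approximations $\cP_n$ and $\cQ_n$, built for instance from the first
$n$ samples of a data stream. Niesen, Shah, and Wornell~\cite{nsw}
studied the algorithm that performs one round of minimization on each
approximation:
\begin{equation}
    \label{eq:aam}
    P_n \in \argmin_{P\in\cP_n} D(P,Q_{n-1}), \qquad
    Q_n \in \argmin_{Q\in\cQ_n} D(P_n,Q).
\end{equation}
We restate their main result. Here $d_H$ is the Hausdorff distance, and
C1 and C2 are the three and four point properties, written out in
Section~\ref{sec:conditions}.

\begin{theorem}[{\cite[Theorem 4]{nsw}}]
    \label{thm:nsw}
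    Let $\cM$ be a compact metric space and $D:\cM\times\cM\to\R$ a
    continuous function. Let $\cP_n\toH\cP$ and $\cQ_n\toH\cQ$, all of
    these being nonempty compact subsets of $\cM$, and assume C1 and C2.
    Then the iterates~\eqref{eq:aam} have the following properties.
    \begin{itemize}
        \item[(a)] We have $\liminf_n D(P_n,Q_n)=\min_{\cP\times\cQ}D$.
            Every limit point of a subsequence attaining this lim inf
            minimizes $D$ over $\cP\times\cQ$.
        \item[(b)] Suppose also that
            $\sum_n\omega(2\varepsilon_n)<\infty$, where $\omega$ is the
            modulus of continuity of $D$ and
            $\varepsilon_n\defeq d_H(\cP_n,\cP)+d_H(\cQ_n,\cQ)$. Then
            $\lim_n D(P_n,Q_n)=\min_{\cP\times\cQ}D$, and every limit
            point of the iterates minimizes $D$ over $\cP\times\cQ$.
    \end{itemize}
\end{theorem}

The proof in~\cite{nsw}, which is the only one we know of, follows the
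argument for fixed sets and bounds by $\omega$ each error caused by the
motion of the sets. This leads to a recursion $a_n+b_n\leq b_{n-1}+c$,
to which a lemma of~\cite{ct} on real sequences is applied. A
compactness argument then gives (a). A further estimate of the
accumulated errors and a second use of the lemma give (b).

\subsection{Our Contribution}

We show that a compactness argument can do all of the work. Fix an
optimal pair $(P^*,Q^*)$. Among the limit points $(P,Q)$ of the
iterates, take one of largest cost, and break ties by making $D(P^*,Q)$
as large as possible. Comparing this point with the limit point one
iteration earlier shows that it is optimal, and hence so are all the
others. Since only one iteration is examined, and only in the limit,
there are no errors to accumulate. The result, Theorem~\ref{thm:main},
is the conclusion of (b) under the hypotheses of (a).

Several ingredients come from earlier work. Adding the three and four
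point properties to obtain a ``five point'' inequality is due
to~\cite{ct}; see also the survey~\cite{byrne}. That step and the
comparison for the $Q$-update in~\eqref{eq:updates} below appear
in~\cite{nsw}, where the matching comparison for the $P$-update is not
used. For fixed sets, L\'eger and
Aubin-Frankowski~\cite[Theorem 2.3 and (2.9)]{laf} combine the five
point inequality with monotonicity of the cost to get an $O(1/n)$ rate,
and they observe that $n\big(D(P_n,Q_n)-D(P^*,Q^*)\big)+D(P^*,Q_n)$ is
nonincreasing. Our choice of limit point ranks the same two quantities
in the same order. Studying an iteration through its action on its limit
points is the method of LaSalle~\cite{lasalle} and
Zangwill~\cite{zangwill}. Finally, for projections onto convex sets in a
Hilbert space, convergence without summability was proved by De Bernardi
and Miglierina~\cite{dbm} with a geometric argument. To our knowledge,
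the proof given here and the removal of summability for a general cost
are new.

\subsection{Organization}

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:general} states
and proves the theorem. Sections~\ref{sec:divergence}
and~\ref{sec:hilbert}, which the proof does not use, describe its
consequences for divergences and for Hilbert spaces. We conclude in
Section~\ref{sec:conclusion}.

\section{Notations and Technical Preliminaries}
\label{sec:setup}

Throughout, $(\cM,d)$ is a compact metric space and
$D:\cM\times\cM\to\R$ is continuous. A \emph{limit point} of a sequence
is the limit of one of its subsequences. In a compact metric space, the
limit points of a sequence form a nonempty compact set.

For nonempty compact $\cA,\cB\subset\cM$, we write $D(\cA,\cB)$ for the
minimum of $D$ over $\cA\times\cB$ and $\cG(\cA,\cB)$ for the set of
pairs attaining it. The \emph{Hausdorff distance} $d_H(\cA,\cB)$ is the
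least $r\geq 0$ such that each point of either set is within distance
$r$ of the other set. For nonempty compact sets with $\cA_n\toH\cA$, the
definition has two immediate consequences.
\begin{itemize}
    \item[(H1)] If $A_n\in\cA_n$ for all $n$, then every limit point of
        $\{A_n\}$ lies in $\cA$. Indeed, the distance from $A_n$ to the
        closed set $\cA$ tends to zero.
    \item[(H2)] Every $A\in\cA$ is the limit of a sequence
        $A_n\in\cA_n$. Indeed, take a point of $\cA_n$ nearest to $A$.
\end{itemize}

\section{Adaptive Alternating Minimization}
\label{sec:general}

\subsection{Problem Statement and Algorithm}

Let $\cP$, $\cQ$, and $\cP_n$, $\cQ_n$ for $n\geq 0$ be nonempty compact
subsets of $\cM$. The task is to find $D(\cP,\cQ)$ when only $\cP_n$ and
$\cQ_n$ are available at time $n$. A \emph{run} of the adaptive
alternating minimization (AAM) algorithm is any sequence
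$\{(P_n,Q_n)\}_{n\geq 0}$ that starts in $\cP_0\times\cQ_0$ and
satisfies~\eqref{eq:aam} for all $n\geq 1$. The minimizers
in~\eqref{eq:aam} need not be unique.

\subsection{Sufficient Conditions for Convergence}
\label{sec:conditions}

The conditions of~\cite{nsw} ask for a function
$\delta:\cM\times\cM\to\R$ with the following two properties for every
$n\geq 1$. It need not be continuous or nonnegative.
\begin{itemize}
    \item[(C1)] \emph{Three point property.} If $P\in\cP_n$,
        $Q\in\cQ_{n-1}$, and $\tP$ minimizes $D(\cdot,Q)$ over $\cP_n$,
        then
        \begin{equation*}
            \delta(P,\tP)+D(\tP,Q)\leq D(P,Q).
        \end{equation*}
    \item[(C2)] \emph{Four point property.} If $P,\tP\in\cP_n$,
        $Q\in\cQ_n$, and $\tQ$ minimizes $D(\tP,\cdot)$ over $\cQ_n$,
        then
        \begin{equation*}
            D(P,\tQ)\leq D(P,Q)+\delta(P,\tP).
        \end{equation*}
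\end{itemize}

\begin{theorem}
    \label{thm:main}
    Suppose that $\cP_n\toH\cP$ and $\cQ_n\toH\cQ$, and that C1 and C2
    hold. Then, for every run of the AAM algorithm, all limit points of
    $\{(P_n,Q_n)\}_{n\geq 0}$ lie in $\cG(\cP,\cQ)$, and
    \begin{equation*}
        \lim_{n\to\infty}D(P_n,Q_n)=D(\cP,\cQ).
    \end{equation*}
\end{theorem}

\begin{remark}
    Theorem~\ref{thm:main} contains both parts of
    Theorem~\ref{thm:nsw}. The sets may converge arbitrarily slowly.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $(P^*,Q^*)\in\cG(\cP,\cQ)$, and let $\cL$ be the set of limit points
of the run. By H1, $\cL\subset\cP\times\cQ$. The maximizers of $D$ over
$\cL$ form a nonempty compact set. \emph{Among these maximizers, choose
$(P,Q)$ with $D(P^*,Q)$ largest.}

By compactness, there is a subsequence of indices $n$ along which
\begin{equation*}
    (P_n,Q_n)\to(P,Q)
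    \quad\text{and}\quad
    (P_{n-1},Q_{n-1})\to(P',Q')
\end{equation*}
for some $(P',Q')\in\cL$. By H2, there are pairs $(P'_n,Q'_n)$ and
$(P^*_n,Q^*_n)$ in $\cP_n\times\cQ_n$ converging to $(P',Q')$ and
$(P^*,Q^*)$, respectively. The update rule~\eqref{eq:aam} gives
\begin{equation}
    \label{eq:updates}
    D(P_n,Q_n)\leq D(P_n,Q'_n),
    \qquad
    D(P_n,Q_{n-1})\leq D(P'_n,Q_{n-1}),
\end{equation}
while C2 and C1, in this order, give
\begin{equation}
    \label{eq:five}
    D(P^*_n,Q_n)-D(P^*_n,Q^*_n)
    \leq \delta(P^*_n,P_n)
    \leq D(P^*_n,Q_{n-1})-D(P_n,Q_{n-1}).
\end{equation}
Drop the middle term of~\eqref{eq:five} and let $n\to\infty$ along the
subsequence. Since $D$ is continuous, \eqref{eq:updates}
and~\eqref{eq:five} become
\begin{gather}
    D(P,Q)\leq D(P,Q')\leq D(P',Q'), \label{eq:descent}\\
    D(P,Q')-D(P^*,Q^*)\leq D(P^*,Q')-D(P^*,Q). \label{eq:gap}
\end{gather}

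By~\eqref{eq:descent}, $(P',Q')$ also maximizes $D$ over $\cL$. The
choice of $(P,Q)$ therefore makes the right side of~\eqref{eq:gap} at
most zero, and so
\begin{equation*}
    \max_{\cL}D = D(P,Q)\leq D(P,Q')\leq D(P^*,Q^*)=D(\cP,\cQ).
\end{equation*}
As $\cL\subset\cP\times\cQ$, this proves $\cL\subset\cG(\cP,\cQ)$.
Finally, every subsequence of the run has a further subsequence
converging to a point of $\cL$, so $D(P_n,Q_n)\to D(\cP,\cQ)$.
\hfill$\blacksquare$

\section{Divergence Minimization}
\label{sec:divergence}

When the sets are built from empirical distributions, they converge too
slowly for Theorem~\ref{thm:nsw}(b), as noted
in~\cite[Section IV-B]{nsw}. For the mixture problem treated there, only
the lim inf was determined. Theorem~\ref{thm:main} gives the limit.

\subsection{Setting}

Let $\Sigma$ be a finite set and $0<b\leq 1/|\Sigma|$. Let $\cM$ consist
of the probability distributions on $\Sigma$ with all entries at least
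$b$, under the maximum norm. Take both $D$ and $\delta$ to be the
divergence
$D(P\Vert Q)\defeq\sum_\sigma P(\sigma)\log\big(P(\sigma)/Q(\sigma)\big)$,
with natural logarithms.

Conditions C1 and C2 hold whenever the sets $\cP_n$ and $\cQ_n$ are
convex~\cite{ct}. We recall the reason, with all sums running over
$\Sigma$. In C1, first order optimality of $\tP$ gives
\begin{equation*}
    0\leq\sum(P-\tP)\log\frac{\tP}{Q}
    = D(P\Vert Q)-D(P\Vert\tP)-D(\tP\Vert Q).
\end{equation*}
In C2, first order optimality of $\tQ$ gives $\sum\tP Q/\tQ\leq 1$. Using
$\log x\leq x-1$, we get
\begin{equation*}
    D(P\Vert\tQ)-D(P\Vert Q)-D(P\Vert\tP)
    =\sum P\log\frac{\tP Q}{P\tQ}
    \leq\sum\frac{\tP Q}{\tQ}-1\leq 0.
\end{equation*}

\subsection{Application: Decomposition of Mixtures}

We use the formulation of~\cite{nsw}. Let $\mu_1,\ldots,\mu_I$ be known
distributions on a finite set $\cY$, with all entries at least
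$\mu_0>0$. Let $\cC$ be the set of probability vectors in $\R^I$ with
all entries at least $c_0>0$. We observe independent samples from
$R\defeq\sum_i c_i\mu_i$, where $c\in\cC$ is unknown, and write $R_n$
for the empirical distribution of the first $n$ samples.

Put $\Sigma\defeq\{1,\ldots,I\}\times\cY$. Let $\cQ$ consist of the
distributions $Q(i,y)=w_i\mu_i(y)$ with weight vector $w\in\cC$, and let
$\cF(S)$ consist of all distributions on $\Sigma$ with $\cY$-marginal
$S$. Starting from any $Q_0\in\cQ$, apply~\eqref{eq:aam} with the sets
$\cF(R_n)$ and $\cQ$. By the log sum inequality, the first of the two
updates is
\begin{equation}
    \label{eq:estep}
    P_n(i,y)=R_n(y)\,\frac{Q_{n-1}(i,y)}{\sum_j Q_{n-1}(j,y)}.
\end{equation}

\begin{corollary}
    Almost surely, $D(P_n\Vert Q_n)\to 0$. If $\mu_1,\ldots,\mu_I$ are
    linearly independent, then the weight vector of $Q_n$ converges to
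    $c$ almost surely.
\end{corollary}

\begin{proof}
    By the strong law of large numbers, $R_n\to R$ almost surely. Fix
    such an outcome. From some time on, all entries of $R_n$ are at
    least $\mu_0/2$. With $b\defeq c_0\mu_0^2/2$, we have
    $\cQ\subset\cM$, and~\eqref{eq:estep} shows that $P_n\in\cM$ from
    that time on. A tail of the iterates is thus a run of the AAM
    algorithm for the compact convex sets $\cP_n\defeq\cF(R_n)\cap\cM$
    and $\cQ_n\defeq\cQ$.

    Note that $Ib\leq\mu_0/2$. If all entries of $S$ are at least
    $\mu_0/2$, then $\cF(S)\cap\cM$ consists of the distributions
    $b+(S(y)-Ib)W(i|y)$, where $W$ ranges over all conditional
    distributions of $i$ given $y$. Put $\cP\defeq\cF(R)\cap\cM$.
    Pairing points with the same $W$ gives, for large $n$,
    \begin{equation*}
        d_H(\cP_n,\cP)\leq\max_y|R_n(y)-R(y)|\to 0.
    \end{equation*}
    Hence Theorem~\ref{thm:main} applies. The distribution
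    $c_i\mu_i(y)$ lies in $\cP\cap\cQ$, so $D(\cP,\cQ)=0$ and
    $\cG(\cP,\cQ)=\{(Q,Q):Q\in\cP\cap\cQ\}$. If the $\mu_i$ are linearly
    independent, this distribution is the only point of $\cP\cap\cQ$,
    and it is therefore the limit of $Q_n$.
\end{proof}

\section{Projections in Hilbert Space}
\label{sec:hilbert}

Let $\cM$ be a compact subset of a real Hilbert space, let the sets
$\cP_n$ and $\cQ_n$ be convex, and take
$D(P,Q)=\delta(P,Q)=\Vert P-Q\Vert^2$. Again C1 and C2 hold~\cite{ct}.
Indeed, the right side minus the left side equals
\begin{equation*}
    2\langle P-\tP,\tP-Q\rangle
    \qquad\text{and}\qquad
    \Vert P-Q-\tP+\tQ\Vert^2+2\langle Q-\tQ,\tQ-\tP\rangle,
\end{equation*}
respectively, and each inner product is nonnegative by first order
optimality of the projection.

Theorem~\ref{thm:main} thus shows that alternating projections onto
converging compact convex sets approach the set of closest pairs of the
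limiting sets, whatever the speed of convergence. This special case is
already covered by~\cite[Theorem 4.10]{dbm}, which also allows
noncompact sets under a regularity assumption.

\section{Conclusions}
\label{sec:conclusion}

The convergence theorem for adaptive alternating minimization follows
from looking at one iteration at an extremal limit point. The same
argument shows that the summability condition can be dropped. In a
compact space with a continuous cost, the three and four point
properties and Hausdorff convergence of the sets are enough.

\end{document}
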